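# Transformers Provably Solve Long Two-Mixture of Linear Classification Without the Group Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-mixture of linear classification, a group signal identifies the token that carries the label. For sequences of three tokens, Yang et al. (2025) proved that a two-headed transformer learns this correspondence. We show that on long sequences their infinite-width model solves the task in a different way. With $L$ tokens and all weights trained together by gradient flow, the loss stays near $\log 2$ until time $(s_*+o(1))L$ and then drops abruptly towards zero. Here $s_*$ is the blow-up time of an explicit planar system. From then until at least time $L^{\log L}$, the group signal can be deleted without changing the prediction on typical inputs. The model has instead tuned one attention score to $-\frac32\log\varphi$, where $\varphi$ is the golden ratio, and at this value the distractors cancel themselves. The same value is forced at every width: any transformer with moderate weights and loss below $\frac14\log 2$ must contain it, and this threshold is sharp. Finally, we show that a Gaussian-initialized transformer needs width exponential in $L$ to follow the infinite-width trajectory.

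## 1 Introduction

Attention is usually understood as a way to link related tokens. Yang et al. (2025) made this precise in a small model. Each input contains a group signal $c_k$, a target $yv_k$ whose sign is the label, and distractors from the other group. With one distractor, they proved that training builds attention between the group signals and the classification signals.

Their distribution is defined for every length $L$, and it changes character once $L\ge4$. The target is then the only classification token in its direction, so it can be found without the group signal. It is not obvious that their transformer can exploit this. The model sums over all positions, so the distractors add noise of size $\sqrt L$ to a signal of size one. Using the group signal to focus on the target looks like the natural remedy. This leads to our question:

> *When the sequence is long, does the trained transformer use the group signal to find the label?*

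**Our contributions.**

1. We follow simultaneous gradient flow in the infinite-width model through a plateau, an abrupt drop and a superpolynomially long convergence stage. We determine the time of the drop, including its leading constant.
2. We answer the question negatively for this model. The trained transformer cancels the distractors with a score fixed by the golden ratio. It tolerates deletion of the group signal, but any fixed bias in the distractor signs reduces it to chance.
3. We prove that the golden-ratio score is necessary for all accurate transformers with moderate weights, whatever their width or training method.
4. We delimit the infinite-width model. At subexponential width, the symmetry between the heads breaks long before the drop.

### 1.1 Related work

**Mixture of linear classification.** Chen et al. (2022) used this kind of data to study mixtures of experts, and Li et al. (2025) study staged training of a mixture of transformers. The closest work is Yang et al. (2025), whose training theorem concerns $L=3$ and layer-wise updates. We take from them the data, the architecture, the infinite-width model and its symmetries.

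**Shortcuts and plateaus.** Kawata et al. (2025) show, in an early-phase simplification of gradient descent, that data diversity selects between an induction head and a positional shortcut. Our shortcut uses no positions, and we follow the full nonlinear flow. Boix-Adserà et al. (2023) analyze plateaus caused by vanishing initialization. Zucchet et al. (2025) estimate a length-dependent plateau by linearization, in a model where attention becomes sparse. Here the initialization is fixed and attention stays diffuse. Gopalani & Hu (2025) observe that attention progresses during plateaus, which we prove in our setting. Ye et al. (2024) cancel noise by subtracting two attention maps, whereas our cancellation occurs inside each head.

**Techniques.** We view attention as a function of the empirical measure of the tokens (Sander et al., 2022). We also use conservation laws for factorized weights (Du et al., 2018; Woodworth et al., 2020), separation of time scales (Marion & Berthier, 2023), and the Łojasiewicz method of bounding path length (Kurdyka, 1998).

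## 2 Settings

**Notations.** Put $n=L-2$. Asymptotics refer to $L\to\infty$, and norms are Euclidean or Frobenius. Unless stated otherwise, the constants $c,C$ and those in $O,\lesssim,\asymp$ depend only on the parameters $b,\omega$ below. Let
$$\varphi=\tfrac{1+\sqrt5}{2},\qquad p_*=-\tfrac32\log\varphi,\qquad\text{so that}\quad \tanh p_*=-1/\varphi .$$

### 2.1 Data distribution

**Definition 2.1** (Two-mixture of linear classification). *Let $c_1,c_2,v_1,v_2$ be an orthonormal basis of $\mathbb R^4$. Draw $k\in\{1,2\}$ and $y,\epsilon_1,\dots,\epsilon_n\in\{\pm1\}$ independently and uniformly, and put $j=3-k$. The columns of $X$ are, in any order, the group signal $c_k$, the target $yv_k$, and the distractors $\epsilon_1v_j,\dots,\epsilon_nv_j$. The label is $y$.*

Additional ambient dimensions would receive no gradient. Let $Z=\sum_i\epsilon_i$. A sample is **typical** if $|Z|\le\sqrt n\log^2n$. By Hoeffding's inequality, this event $\mathcal T$ fails with probability at most $2e^{-\frac12\log^4n}$.

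### 2.2 Transformer architecture and loss function

A head with neuron weight $w$ and score matrix $M=W_K^\top W_Q$, where $W_K,W_Q\in\mathbb R^{m\times4}$, computes
$$H(X;w,M)=\sum_{l=1}^L w^\top X\,\mathrm{softmax}(X^\top Mx_l).$$
The transformer has two heads $H_\pm$, a fixed bias $b>0$, and output
$$f=\sigma(H_++b)-\sigma(H_-+b),\qquad \sigma(x)=\max(x,0).$$
Thus $f$ has the sign of $\Delta=H_+-H_-$, unless both ReLUs are off and $f=0$. The loss is $\mathcal L=\mathbb E\,\ell(yf)$ with $\ell(x)=\log(1+e^{-x})$. We write $g=1/(1+e^{yf})$ and $\Gamma=\log2-\mathcal L$.

## 3 Guiding calculation and algorithm

### 3.1 Signal and noise in one head

Write $w_j=w^\top v_j$ and $M_{ij}=v_i^\top Mv_j$. Define the influence of a token $x$ by
$$\mathcal I_j(x)=w_j\tanh(v_j^\top Mx)+\frac{w^\top x\,\cosh(x^\top Mv_j)-w_j\tanh(M_{jj})\sinh(x^\top Mv_j)}{\cosh M_{jj}} .$$

**Lemma 3.1** (Expansion). *For all weights and samples,*
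$$H=ZN+yS+\beta+R,\qquad N=\mathcal I_j(v_j),\quad S=\mathcal I_j(v_k),\quad\beta=\mathcal I_j(c_k).$$
*Here $R=w^\top r(X;M)$, where $r$ and its first two derivatives in $M$ are bounded by*
$$Ce^{C\|M\|}\big(|Z|^3/n^2+(1+|Z|)/n\big).$$
*If the group signal is replaced by $c_j$ or deleted, the same holds with $\beta=\mathcal I_j(c_j)$ or $\beta=0$, respectively.*

The proof is in Appendix A. With moderate scores, the group signal only supplies a label-independent offset $\beta$. The noise coefficient is
$$N=w_jB(M_{jj}),\qquad B(p)=1+\tanh p-\tanh^2p .$$
A distractor contributes $1-\tanh^2p$ as a key and $\tanh p$ as a query. These contributions cancel exactly at $p=p_*$.

### 3.2 Simultaneous training

We train $\theta=(w_\pm,W_{K\pm},W_{Q\pm})$ from $w_\pm=0$. A gradient flow is an absolutely continuous curve satisfying, for almost every $t$,
$$\dot\theta_\pm=\pm\,\mathbb E[g\,y\,\chi_\pm\nabla H_\pm].$$
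Here $\chi_\pm\in[0,1]$ equals $1$ if $H_\pm+b>0$ and $0$ if $H_\pm+b<0$. This allows sliding along a ReLU kink. Since $\dot H_\pm=0$ almost everywhere on a level set, we have $\dot{\mathcal L}=-\|\dot\theta\|^2$.

The vectors $w_\pm$ and the Gram matrices $P_\pm=[W_{K\pm},W_{Q\pm}]^\top[W_{K\pm},W_{Q\pm}]$ form a closed system. With independent $\mathcal N(0,\omega^2/m)$ entries, $P_\pm(0)\to\omega^2I_8$ as $m\to\infty$.

**Definition 3.2** (Infinite-width flow). *Let $J$ fix $c_1,c_2$ and negate $v_1,v_2$. An infinite-width flow is a gradient flow with $P_\pm(0)=\omega^2I_8$ that is invariant under exchanging the groups and satisfies*
$$w_-=Jw_+,\qquad M_-=JM_+J,\qquad \chi_-(X)=\chi_+(JX).$$

These are the symmetries of Yang et al. (2025, Appendix C). Gradient descent preserves them, so its limit points as the step size vanishes are such flows. We realize them at any width $m\ge8$ by initializing with orthogonal columns of norm $\omega$.

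## 4 Main results

**Condition 1.** *The bias $b>0$ and the scale $\omega\in(0,1]$ are fixed as $L\to\infty$.*

**Theorem 4.1** (Main theorem). *Under Condition 1 there is a number $s_*=2\log(1/\omega)+O(1)$, independent of $b$ and with an absolute $O(1)$, such that the following holds. Fix $\delta>0$, on which constants may depend. Every infinite-width flow satisfies*
$$\mathcal L(t)\ge\log2-O(1/L)\qquad\text{for }t\le(s_*-\delta)L .$$
*Uniformly for $(s_*+\delta)L\le t\le L^{\log L}$, it has these properties.*

- ***Small loss:** $\mathcal L(t)=O(1/t)$.*
- ***Golden-ratio score:** $|v_i^\top M_\pm v_i-p_*|\le L^{-3/5+o(1)}$ for $i=1,2$.*
- ***Diffuse attention:** all scores are $O((\log\log L)^2)$, so every attention probability is $L^{-1+o(1)}$.*
- ***Dispensable group signal:** let $X$ be typical, and obtain $X'$ by deleting its group signal or replacing it with the wrong one. Then*
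$$y\Delta(X)\gtrsim\log L,\qquad|\Delta(X')-\Delta(X)|\le L^{-1/2+o(1)}.$$
*In the case of deletion, also $yf(X')\gtrsim\log L$.*
- ***Failure under biased distractors:** suppose that at test time the $\epsilon_i$ are i.i.d. with fixed mean $z\ne0$, independently of $y$. Then $\operatorname{sign}f=\operatorname{sign}z$ with probability $1-o(1)$, so the accuracy tends to $1/2$.*

The group signal may still shift both heads by a common offset, which affects the model's confidence. It plays no part in selecting the token that decides the label. The last property shows the cost: the learned rule fails under a shift that leaves the group signal and the target untouched.

## 5 Proof outline

By symmetry, the state is $\vartheta=(w,M):=(w_+,M_+)$. Write
$$w=a(c_1+c_2)+u(v_1+v_2),\qquad p=M_{11}=M_{22},\qquad q=M_{12}=M_{21}.$$
Lemma 3.1 gives $H_\pm=\beta\pm(yS+ZN)+R_\pm$, with
$$N=uB(p),\qquad S=uA(p,q),\qquad A(p,q)=\tanh q+\frac{\cosh(q-p)}{\cosh^2p}.$$
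Note that $A(p,p)=B(p)$. The lemmas below are proved in Appendices C–E.

### 5.1 Stage 1: Attention moves on a plateau

The neuron weight $u$ equilibrates quickly. Attention then climbs the signal-to-noise ratio $\rho=(A/B)^2$ on the time scale $s=t/n$. With $\lambda_\pm=p\pm q$, the limiting system is
$$\frac{d\lambda_\pm}{ds}=\frac14\sqrt{\omega^4+\lambda_\pm^2}\;(\partial_p\pm\partial_q)\rho,\qquad\lambda_\pm(0)=0.\tag{1}$$

**Lemma 5.1** (Limiting system). *The solution of (1) exists up to a finite time $s_*=2\log(1/\omega)+O(1)$. It stays in $\{p_*<p\le0\le q\le7|p_*|\}$ and tends to $(p_*,q_*)$ for some $q_*>0$. In particular, $\rho\to\infty$.*

**Lemma 5.2** (Plateau). *Fix $s_0<s_*$. Uniformly for $1\le t\le s_0n$, the pair $(p,q)$ is within $o(1)$ of the solution of (1) at $s=t/n$. All other coordinates of $\vartheta$ are $o(1)$, and*
$$nu=A/B^2+o(1),\qquad\Gamma=\frac{\rho+o(1)}{2n}.$$

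### 5.2 Stage 2: The loss drops

As $B\to0$, the separation of time scales fails. We cross this singularity with the inequality $\|\dot\theta\|\gtrsim\min\{1,\sqrt n\,\Gamma^{3/2}\}$, which bounds both the duration and the length of the crossing.

**Lemma 5.3** (Drop). *There is a constant $\Gamma_1>0$ such that $\Gamma$ reaches $\Gamma_1$ at a time $T_2=(s_*+o(1))n$. At that time $\|\theta\|\lesssim1$, $u>0$ and $q>p$.*

### 5.3 Stage 3: Convergence

The signal $A$ grows exponentially in $q$, and $q$ does not affect $N$. The loss can therefore keep falling while the weights barely move.

**Lemma 5.4** (Convergence). *For $T_2<t\le L^{\log L}$,*
$$\mathcal L\lesssim\frac1{t-T_2},\quad\|\theta\|\lesssim\log\log n,\quad S\gtrsim\log\frac1{\mathcal L},\quad u\ge n^{-o(1)},\quad|N|\le n^{-3/5}.$$

*Proof of Theorem 4.1.* The plateau follows from Lemma 5.2 and monotonicity of the loss. Lemmas 5.3 and 5.4 give the bounds on the loss and the scores. They also give $|B(p)|\le n^{-3/5+o(1)}$. The golden-ratio estimate follows from
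$$B(p)=(\varphi-\tanh p)(\tanh p+1/\varphi).\tag{2}$$

For typical $X$, Lemma 3.1 shows that $\Delta(X)$ and $\Delta(X')$ both equal $2(yS+ZN)$ up to $n^{-1/2+o(1)}$. Here $ZN=o(1)$ and $S\gtrsim\log L$. After deletion $\beta=0$, so $yf(X')=\min\{2S,b+S\}+o(1)$.

For biased signs, formula (3) in Appendix A gives $H_\pm=\pm nu\,\psi(Z/n)+O(n^{o(1)})$. Moreover, $\psi(Z/n)\to\varphi z^3/(\varphi^2-z^2)$ in probability. Hence $f$ has the sign of $z$ with probability $1-o(1)$. ∎

## 6 General width

The golden ratio is not an artifact of symmetry or of gradient flow.

**Theorem 6.1** (Necessity of the golden ratio). *For each $L$, take a transformer of any width with $\|w_\pm\|\le L^{o(1)}$ and $\|M_\pm\|=o(\log L)$. If $\limsup\mathcal L<\frac14\log2$, then*
$$\min_{h\in\{\pm\},\,i\in\{1,2\}}|v_i^\top M_hv_i-p_*|\le L^{-1/2+o(1)}.$$
*The constant $\frac14\log2$ cannot be increased.*

*Proof.* Choose $D=L^{o(1)}$, with $D\to\infty$, that bounds $b+1+|S|+|\beta|$ for both heads and both groups. We claim that eventually all four noise coefficients satisfy $|N|\le D^2/\sqrt n$.

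Suppose this fails for some group along a subsequence. Exchanging the heads and labels, or reversing $Z$, we may assume $N_+\ge|N_-|$ and $N_+>D^2/\sqrt n$. Let $E_\pm$ be the event that the sample is typical, belongs to this group, and has $\pm Z\ge6\sqrt n/D$. Each event is independent of $y$ and has probability $\frac14-o(1)$.

If $N_-\ge N_+/2$, both ReLUs are off on $E_-$, so $\mathcal L\ge\frac14\log2-o(1)$. Otherwise $f\ge ZN_+/2-2D\ge D$ on $E_+$ for both labels, so $\mathcal L\to\infty$. This proves the claim.

By convexity of $\ell$, and because $\sigma$ is 1-Lipschitz,
$$\tfrac34\log2\le\Gamma\le\tfrac12\mathbb E[yf]\le\max|S|+o(1).$$
Each $S$ is a combination of $w_h^\top v_1$ and $w_h^\top v_2$ with coefficients of size at most $L^{o(1)}$. Hence some $|w_h^\top v_i|\ge L^{-o(1)}$. The claim gives $|B(v_i^\top M_hv_i)|\le L^{-1/2+o(1)}$, and (2) gives the conclusion.

For sharpness, take $w_\pm=C(v_1+2c_1)$, $M_+=v_1v_2^\top$ and $M_-=0$. All diagonal scores vanish. By Lemma 3.1, the loss tends to
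$$\tfrac14\log2+\tfrac12\ell\big(C(\cosh1-1)\big)+\tfrac14\ell(C\tanh1),$$
which approaches $\frac14\log2$ as $C$ grows. ∎

For example, the theorem applies to every global minimizer of $\mathcal L+\lambda\|\theta\|^2$, for small fixed $\lambda>0$ and any $m\ge2$. Indeed, the choice $w_\pm=\pm u(v_1+v_2)$ and $M_\pm=p_*(v_1v_1^\top+v_2v_2^\top)$, with $u>0$ fixed, has bounded norm and loss at most $\ell(u/\cosh p_*)+o(1)$.

The trajectory of Theorem 4.1, in contrast, does depend on symmetry.

**Proposition 6.2** (Symmetry breaking). *Assume Condition 1 and Gaussian initialization with $L^2\le m\le e^{o(L)}$. For any gradient flow, let $t_m$ be the first time that $\max_i|(w_++w_-)^\top v_i|=L^{-3/5}$. Then, in probability,*
$$t_m=\big(2/\omega+o(1)\big)\log\big(\sqrt m\,L^{-3/5}\big)=o(L).$$

The proof is in Appendix F. At such times the infinite-width flow has $w_+^\top v_i=-w_-^\top v_i=O(1/L)$. Following it through the plateau therefore requires width $e^{\Omega(L)}$.

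## 7 Discussion

The transformer that learns a correspondence from three tokens can dispense with it on long sequences. Three questions remain open.

First, we have not determined where Gaussian finite-width training goes after the symmetry breaks. Theorem 6.1 constrains its outcome only if the weights stay moderate. Second, atypical samples may change the mechanism after time $L^{\log L}$. Third, with three or more groups the distractor counts also fluctuate, and Lemma 3.1 needs an additional term.

## A Expansion of one head

*Proof of Lemma 3.1.* For $z\in[-1,1]$ and $\eta\in[0,1]$, put
$$\mu=\tfrac{1+z}2\delta_{v_j}+\tfrac{1-z}2\delta_{-v_j}+\eta(\delta_{yv_k}+\delta_{c_k}),\qquad
\Phi(z,\eta)=\int\frac{\int w^\top x'\,e^{x'^\top Mx}\,d\mu(x')}{\int e^{x'^\top Mx}\,d\mu(x')}\,d\mu(x).$$
Then $H=n\Phi(Z/n,1/n)$. The function $\Phi$ is linear in $w$, and its denominators are at least $e^{-\|M\|}$. Thus each derivative of fixed order in $(z,\eta,M)$ is $O(e^{C\|M\|}\|w\|)$.

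Let $\tau=\tanh M_{jj}$. At $\eta=0$, the query $\epsilon v_j$ returns $w_j(z+\epsilon\tau)/(1+\epsilon z\tau)$. The derivative in $\eta$ at zero is a sum of separate contributions $\mathcal I_j^z(x)$ from the two added tokens. With $z=Z/n$, Taylor's formula gives
$$H=nw_j\psi(z)+\mathcal I_j^z(yv_k)+\mathcal I_j^z(c_k)+O\!\Big(\frac{e^{C\|M\|}\|w\|}n\Big),\qquad
\psi(z)=z\,\frac{1+\tau-\tau^2-\tau z^2}{1-\tau^2z^2}.\tag{3}$$

Now set $z=0$. As a query, an added token $x$ returns $w_j\tanh(v_j^\top Mx)$. As a key, it changes the output of the query $\epsilon v_j$ at rate
$$e^{\epsilon x^\top Mv_j}(w^\top x-\epsilon w_j\tau)/\cosh M_{jj}.$$
Averaging over $\epsilon$ shows that $\mathcal I_j^0=\mathcal I_j$, which is odd in $x$.

Finally, $\psi(z)=B(M_{jj})z+O(e^{C\|M\|}|z|^3)$ and $\mathcal I_j^z-\mathcal I_j^0=O(e^{C\|M\|}\|w\||z|)$. The same estimates apply to derivatives in $M$, and when $c_k$ is replaced or removed. ∎

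## B Gradient flow

Appendices B–E concern infinite-width flows. Put
$$G=\mathbb E[gy\chi_+\nabla_MH_+],\qquad\gamma=\mathbb E[g\chi_+],\qquad\kappa=-\mathbb E[gy\chi_+Z].$$
With $\nabla$ taken within the space of group-invariant states, Lemma 3.1 gives
$$(\dot w,G)=\gamma\nabla S-\kappa\nabla N+\mathbb E[gy\chi_+\nabla(\beta+R)].\tag{4}$$
Each of $u,p,q$ occupies two entries of $\vartheta$. Replacing $\nabla$ on the right by $\partial_u,\partial_p,\partial_q$ therefore yields $2\dot u,\ 2G_{11},\ 2G_{12}$, where $G_{ij}=v_i^\top Gv_j$.

**Lemma B.1** (Closed dynamics). *We have*
$$\dot M=P_KG+GP_Q,\qquad P_K=(\omega^4I+MM^\top)^{1/2},\qquad P_Q=(\omega^4I+M^\top M)^{1/2}.$$
*Moreover, $\|\dot\theta\|\gtrsim\|\dot w\|+\|G\|$ and $\|\theta\|^2\lesssim1+\|w\|^2+\|M\|$.*

*Proof.* We have $\dot W_K=W_QG^\top$ and $\dot W_Q=W_KG$. This gives the formula for $\dot M$ with $P_K=W_K^\top W_K$ and $P_Q=W_Q^\top W_Q$. It also gives
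$$\dot P=\mathcal GP+P\mathcal G,\qquad\mathcal G=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}.$$
The matrix $\Sigma=\mathrm{diag}(I,-I)$ anticommutes with $\mathcal G$. Hence $Y=P\Sigma P-\omega^4\Sigma$ solves $\dot Y=\mathcal GY+Y\mathcal G$ with $Y(0)=0$, so $Y\equiv0$. Its diagonal blocks identify $P_K$ and $P_Q$, whose traces bound $\|\theta\|$. Finally, $\|\dot\theta\|^2=2\|\dot w\|^2+2\langle G,\dot M\rangle$ and $P_K,P_Q\succeq\omega^2I$. ∎

Call the flow **regular up to $T\le L^{\log L}$** if, throughout $[0,T]$,
$$\|\vartheta\|\le\sqrt{\log n},\qquad-1\le p\le\tfrac12,\qquad b+\beta+S\ge n^{-1/20}.\tag{5}$$
On this range of $p$, we have $B'=(1-2\tanh p)\operatorname{sech}^2p\asymp1$.

**Lemma B.2** (Noise barrier). *While the flow is regular, $|N|\le n^{-3/5}$ and $\mathcal L\ge e^{-2\log^2n}$. Put $\Lambda=\min\{2S,b+\beta+S\}$. Then $\mathcal L=(1+o(1))\ell(\Lambda)$. On typical samples, the head of sign $y$ is active and $g\asymp\mathcal L$.*

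*Proof.* Since $g\le\ell(yf)$, we have $\|\dot\theta\|\le n^2\mathcal L$. Thus $\frac d{dt}\mathcal L^{-1}\le n^4$, which gives the lower bound on $\mathcal L$. Consequently, atypical samples contribute $O(n^{-100}\mathcal L)$ to every expectation below.

Suppose $|N|\le n^{-3/5}$. On $\mathcal T$, we have $|ZN|\le n^{-1/10+o(1)}$ and $|R_\pm|\le n^{-1/2+o(1)}$. By (5), the head of sign $y$ is active, and $yf=\Lambda+o(1)$. As $\log\ell$ is 1-Lipschitz, $\mathcal L=(1+o(1))\ell(\Lambda)$. Since $\mathcal L\le\log2$, we get $\Lambda\ge-o(1)$. Hence $g\asymp g(1-g)\asymp\mathcal L$ on $\mathcal T$.

It remains to show that $|N|$ decreases when $\frac12n^{-3/5}\le|N|\le n^{-3/5}$. Take $N>0$, the other case being identical with signs reversed. Head symmetry gives
$$\kappa=-\tfrac12\,\mathbb E[g(\chi_++\chi_-)Z\mid y=1].$$
Fix $y=1$, and pair each typical $Z\ge n^{1/5}$ with $-Z$. Since $ZN$ dominates the remainders,
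$$H_+(Z)-H_+(-Z)\ge ZN,\qquad H_-(Z)<H_-(-Z).$$
Thus $\chi_-(Z)\le\chi_-(-Z)$ and $g(-Z)-g(Z)\gtrsim\mathcal LZN$, while $\chi_+=1$ on both samples. Summing over pairs,
$$\kappa\ge c\mathcal LnN-C\mathcal Ln^{1/5}\gtrsim\mathcal Ln^{2/5}.$$

By Lemma B.1, $\dot\vartheta$ is the image of (4) under a symmetric operator with spectrum in $[c,n^{o(1)}]$. Therefore
$$\dot N\le-c\kappa\|\nabla N\|^2+n^{o(1)}\mathcal L\|\nabla N\|.$$
But $\|\nabla N\|^2=\frac12(B^2+u^2B'^2)\gtrsim|N|$. Hence $\kappa\|\nabla N\|\gtrsim n^{1/10}\mathcal L$, and $\dot N<0$. ∎

Let $\zeta$ collect $a$ and the two off-diagonal blocks of $M$, which couple group signals to classification signals. Let $M_{cc}$ be the block of scores between group signals.

**Lemma B.3** (Both heads active). *Let $T\le n^2$, and suppose that on $[0,T]$*
$$\|\vartheta\|\le20,\qquad-1\le p\le\tfrac12,\qquad|S|\le\min\{b/4,1\},\qquad\|\zeta\|\le n^{-10}.$$
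*Then the flow is regular up to $T$. Up to additive errors $O(n^{-9})$,*
$$\begin{aligned}
&2\dot u=\gamma A-\kappa B+o(1),&&\gamma=(1+e^{2S})^{-1}+o(1),\\
&2G_{11}=u\big(\gamma A_p-\kappa B'+o(1)\big),&&\kappa=\big(\tfrac12\operatorname{sech}^2S+o(1)\big)nuB+O(|u|),\\
&2G_{12}=u\big(\gamma A_q+o(1)\big),&&\dot\lambda_\pm=2\sqrt{\omega^4+\lambda_\pm^2}\,(G_{11}\pm G_{12}),
\end{aligned}$$
*and $G_{cc},\dot M_{cc}=O(|u|n^{-1/2})$. Moreover,*
$$\|\zeta(t)\|\le n^{-90}\exp\Big(C\int_0^t(n^{-1}+|u|+\|G\|)\Big).\tag{6}$$

*Proof.* Since $\beta=O(\|\zeta\|)$, (5) holds. By Lemma B.2, both heads are active on $\mathcal T$. There $f=2F$, where
$$F=\tfrac12\big(H_+(X)-H_+(JX)\big)=ZN+yS+R',\qquad gy=\tfrac12(y-\tanh F),$$
and $R'$ obeys the bounds of Lemma 3.1. The event $\mathcal T$ and the weight $g$ are invariant under $J$, so
$$(\dot w,G)=\mathbb E[gy\nabla F;\mathcal T]+O(n^{-100}).$$
The remainder bound in Lemma 3.1 has mean $O(n^{-1/2})$. This gives the formulas for $\dot u$, $G_{11}$, $G_{12}$, $G_{cc}$ and $\gamma$. For $\kappa$, expand $\frac12\mathbb E[Z\tanh F;\mathcal T]$ about $F=yS$ and use $\mathbb E|ZR'|\lesssim\|w\|$.

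At $\zeta=0$, the matrices $P_K,P_Q$ are block diagonal, with eigenvalues $\sqrt{\omega^4+\lambda_\pm^2}$ on $v_1\pm v_2$. They depend smoothly on $M$, and $\|G\|\lesssim\sqrt n$. This gives the formulas for $\dot\lambda_\pm$ and $\dot M_{cc}$.

For (6), write
$$F=\tfrac12\big(H(X;w,M)+H(X;-Jw,JMJ)\big).$$
The map $(w,M)\mapsto(-Jw,JMJ)$ negates $\zeta$ and fixes the other coordinates. Hence $F$ is even in $\zeta$. This holds for every $\eta$ in Appendix A, and so for each order of the expansion (3).

Only two terms of that expansion of $F$ involve $\zeta$. One is the $O(1/n)$ remainder, whose $\zeta$-gradient is $O(\|\zeta\|/n)$ by evenness. The other is $F_c=\frac12(\mathcal I_j^z(c_k)-\mathcal I_j^{-z}(c_k))$. It is independent of $y$ and vanishes at $z=0$, so $\|\nabla_\zeta F_c\|\lesssim\|\zeta\||Z|/n$. Using $|F|\lesssim\|w\|(1+|Z|)$, we obtain
$$\big\|\mathbb E[gy\nabla_\zeta F_c;\mathcal T]\big\|=\tfrac12\big\|\mathbb E[\tanh(F)\nabla_\zeta F_c;\mathcal T]\big\|\lesssim\|w\|\|\zeta\|.$$
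These estimates bound $\dot a$ and the off-diagonal blocks of $G$. The off-diagonal blocks of $P_K,P_Q$ are $O(\|\zeta\|)$. Therefore
$$\|\dot\zeta\|\lesssim(n^{-1}+|u|+\|G\|)\|\zeta\|+n^{-100}.$$
Grönwall's inequality and $\zeta(0)=0$ give (6). ∎

## C Stage 1: Attention moves on a plateau

*Proof of Lemma 5.1.* Put $\alpha_1=B'/B-A_p/A$ and $\alpha_2=A_q/A$. In the region $p_*<p\le0\le q$, with $\tau=\tanh p$,
$$A_p=\frac{\cosh(q-p)}{\cosh^2p}\big(2|\tau|-\tanh(q-p)\big)\le|\tau|A,\qquad\frac{B'}B\ge1+2|\tau|.$$
Also $A\ge1/\cosh p\ge\frac12$, and
$$A_q=\operatorname{sech}^2q+\frac{\sinh(q-p)}{\cosh^2p}\tag{7}$$
lies in $(0,1+A]$. Thus $\alpha_1\ge1$ and $0<\alpha_2\le3$.

Let $r_\pm=\sqrt{\omega^4+\lambda_\pm^2}$ and $\nu_\pm=\operatorname{arsinh}(\lambda_\pm/\omega^2)$. System (1) becomes $\nu_\pm'=\frac\rho2(-\alpha_1\pm\alpha_2)$. So $\nu_++\nu_-$ decreases and $\nu_+-\nu_-$ increases. Consequently $|\lambda_+|<-\lambda_-$ for $s>0$, which means $p<0<q$ and $r_+\le r_-$. It follows that
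$$\begin{aligned}-p'&=\tfrac\rho4\big[\alpha_1(r_++r_-)+\alpha_2(r_--r_+)\big]\ge\tfrac\rho4\alpha_1r_-,\\
0<q'&=\tfrac\rho4\big[\alpha_1(r_--r_+)+\alpha_2(r_++r_-)\big]\le7|p'|.\end{aligned}$$
The system increases $\rho$, so $\rho\ge1$ and $p'\le-\omega^2/4$. Hence $p$ reaches $p_*$ at a finite time $s_*$, and $q\to q_*\in(0,7|p_*|]$.

Finally, $x=q-p$ satisfies $x'=\frac\rho2(\alpha_1+\alpha_2)\sqrt{\omega^4+x^2}$. The factor $\frac\rho2(\alpha_1+\alpha_2)$ is at least $\frac12$, is smooth near the origin, and equals $1$ there. Since $|p|,q\le x$, its reciprocal is $1+O(x)$ with an absolute constant. Therefore
$$s_*=\int_0^{q_*-p_*}\frac{1+O(x)}{\sqrt{\omega^4+x^2}}\,dx=2\log(1/\omega)+O(1).\qquad∎$$

*Proof of Lemma 5.2.* Constants here may depend on $s_0$. Take a small compact neighborhood $\mathcal N$ of the limiting trajectory on $[0,s_0]$, on which $A,B>0$. Put $U=nu$. Stop the flow at time $s_0n$, or earlier if it is about to violate one of
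$$(p,q)\in\mathcal N,\qquad|U|\le1+\max_{\mathcal N}A/B^2,\qquad\|M_{cc}\|\le1,\qquad\|\zeta\|\le n^{-10}.$$

Lemma B.3 gives $\gamma=\frac12+o(1)$, $\kappa=\frac12UB+o(1)$ and $\|G\|=O(1/n)$. The integral in (6) is $O(1)$, so $\|\zeta\|=O(n^{-90})$. Also $M_{cc}=o(1)$.

The deviation $D=U-A/B^2$ satisfies
$$\dot D=-\tfrac n4\big(B^2D+o(1)\big),\qquad D(0)=-1.$$
Thus the bound on $U$ is never reached, and $D=o(1)$ for $t\ge1$. Substituting $U=A/B^2+o(1)$ gives
$$G_{11}=\frac{\partial_p\rho+o(1)}{8n},\qquad G_{12}=\frac{\partial_q\rho+o(1)}{8n}.$$
So $\lambda_\pm$ solves (1) in the time $s=t/n$, with an error of integral $o(1)$. By Grönwall's inequality it stays within $o(1)$ of the limiting solution, and the flow is not stopped early.

On $\mathcal T$, we have $\ell(yf)=\log2-yF+\log\cosh F$. Hence
$$\Gamma=uA-\tfrac12nu^2B^2+o(1/n)=\frac{\rho+o(1)}{2n}.\qquad∎$$

## D Stage 2: The loss drops

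*Proof of Lemma 5.3.* Let $\vartheta_*$ have $(p,q)=(p_*,q_*)$ and all other coordinates zero. Fix a closed ball $\mathcal B$ about $\vartheta_*$, of radius $r_0\le1$, in which $q>0$, $-1<p<0$ and $|S|\le\min\{b/4,1\}$. There $A,A_q,B'\asymp1$.

Start at $T_1=s_0n$, with $s_0$ close to $s_*$. Let $\rho_0$ be the value of $\rho$ along (1) at $s_0$. By Lemma 5.2, $\vartheta(T_1)$ is close to $\vartheta_*$ and $\Gamma(T_1)\ge\rho_0/(3n)\ge1/n$. Run the flow while
$$\vartheta\in\mathcal B,\qquad\|\zeta\|\le n^{-10},\qquad t\le n^2,\qquad\Gamma\le\Gamma_1 .$$
The constants in the following estimates do not depend on $s_0$ or $\Gamma_1$.

Convexity gives $\Gamma\le\frac12\mathbb E[yf]=u(A+o(1))+O(n^{-9})$, so $u\gtrsim\Gamma$. By Lemma B.3, $\gamma\asymp1$, $G_{12}\gtrsim u$ and $u|\kappa|\lesssim|G_{11}|+u$. Lemma B.1 then yields
$$\|\dot\theta\|\gtrsim|\dot u|+u(1+|\kappa|).\tag{8}$$
If $\kappa B\le\gamma A/2$, then $\dot u\gtrsim1$. Otherwise $\kappa B\gtrsim1$, and in particular $|\kappa|\gtrsim1$. The formula for $\kappa$ now gives $nu|B|\lesssim|\kappa|$, and multiplying by $|\kappa|$ gives $nu\lesssim\kappa^2$. In both cases,
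$$\|\dot\theta\|\gtrsim\min\{1,\sqrt n\,\Gamma^{3/2}\}.$$
Since $\dot\Gamma=\|\dot\theta\|^2$,
$$\int_{T_1}^t\|\dot\theta\|\lesssim\int_{\Gamma(T_1)}^{\Gamma_1}\big(1+n^{-1/2}x^{-3/2}\big)dx\lesssim\Gamma_1+\rho_0^{-1/2},$$
$$t-T_1\lesssim\int_{\Gamma(T_1)}^{\Gamma_1}\big(1+n^{-1}x^{-3}\big)dx\lesssim1+n\rho_0^{-2}.$$

In $\mathcal B$, we have $\|\dot\vartheta\|\lesssim\|\dot\theta\|$. Choose $\Gamma_1$ small in terms of $r_0$, and then $s_0$ close to $s_*$. The first estimate keeps the flow in the interior of $\mathcal B$. By (8) and Lemma B.1, the two estimates also bound the integral in (6), so $\|\zeta\|=O(n^{-90})$.

The run therefore ends at a time $T_2$ with $\Gamma=\Gamma_1$, and the flow is regular up to $T_2$. Letting $s_0\uparrow s_*$ after $n\to\infty$ gives $T_2/n\to s_*$. ∎

## E Stage 3: Convergence

*Proof of Lemma 5.4.* Let $T\le L^{\log L}$ be maximal such that the flow is regular up to $T$. We work on $[T_2,T]$.

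Since $\mathcal L\le\log2-\Gamma_1$, Lemma B.2 gives $\Lambda\gtrsim1$. It also gives $\Lambda\ge\log(1/\mathcal L)-1$. Hence
$$S\gtrsim\log(1/\mathcal L)\gtrsim1,\qquad b+\beta+S\gtrsim1.$$
As $S=uA$ never vanishes, $u$ and $A$ remain positive. The first bound in (5) gives $u\ge n^{-o(1)}$ and $A\gtrsim(\log n)^{-1/2}$. Thus $|B|=|N|/u\le n^{-3/5+o(1)}$, and $p=p_*+o(1)$.

Because $A(p,q)>|B(p)|=|A(p,p)|$, we never have $q=p$. So $q>p$ throughout. On this range, (7) gives $A_q\gtrsim e^q\gtrsim A$.

Neither $N$ nor $\beta$ depends on $q$, and $\gamma\gtrsim\mathcal L$ by Lemma B.2. Equation (4) therefore gives
$$2G_{12}=\gamma uA_q+O\big(n^{-1/2+o(1)}\mathcal L\big)\gtrsim\mathcal LS.$$
Consequently $\|\dot\theta\|\gtrsim\mathcal L\log(1/\mathcal L)$. This implies $\dot{\mathcal L}\le-c\mathcal L^2$, which is the claimed rate. Together with $\mathcal L\ge e^{-2\log^2n}$, it also implies
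$$\int_{T_2}^t\|\dot\theta\|\lesssim\int_{\mathcal L(t)}^{\log2}\frac{dx}{x\log(1/x)}\lesssim\log\log n.$$
Thus $\|\theta\|\lesssim\log\log n$ and $\|\vartheta\|\lesssim(\log\log n)^2$. All conditions in (5) hold strictly at $T$, so $T=L^{\log L}$. ∎

## F Finite width

*Proof of Proposition 6.2.* Put $x_\pm=(\pm w_\pm,P_\pm)$, $\xi=x_+-x_-$ and $\bar w=(w_+-w_-)/2$. Let $\mathsf N_j$ be the coefficient of $Z$ in the expansion of $\Delta$ when the distractors are $\pm v_j$. With $\varepsilon=(n^{-1}\log m)^{1/4}\to0$, run the flow while
$$t\le\tfrac2\omega\log m,\qquad\|\xi\|\le n^{-11/20},\qquad\|x_\pm-(0,\omega^2I)\|\le\varepsilon,\qquad|\mathsf N_j|\le3/n.$$
By the central limit theorem, $\sqrt m\,(P_\pm(0)-\omega^2I)$ tends to a pair of independent nondegenerate Gaussian symmetric matrices. So the conditions hold initially with probability $1-o(1)$.

**Step 1: The heads follow one vector field.** Since $\mathsf N_j=(2+o(1))\bar w^\top v_j+O(\|\xi\|^2)$, we have $\bar w^\top v_j=O(1/n)$. Formula (3) gives
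$$|H_\pm|\lesssim(n^{-1}+\|\xi\|)|Z|+\varepsilon.$$
Apply Hoeffding's inequality separately for $\|\xi\|\le1/n$ and $\|\xi\|>1/n$. The probability that some head is inactive is at most $e^{-cn}+n^{-100}\|\xi\|$.

We may therefore replace $\chi_\pm$ by $1$, at a cost $o(m^{-1/2}+\|\xi\|)$ in the velocities. As $H$ is linear in $w$, both $x_\pm$ then follow the same field
$$\dot w=\nabla_wV_t,\qquad\dot P=\mathcal GP+P\mathcal G,\qquad G=\nabla_MV_t,\qquad V_t(w,M)=\mathbb E[gyH(X;w,M)],$$
where $g$ is evaluated along the actual flow.

On typical samples $f=o(1)$. Computing $\kappa$ as in Lemma B.3, we obtain, in $C^2$ near the origin,
$$V_t=\sum_{j=1}^2\Big(\tfrac14\mathcal I_j(v_{3-j})-\tfrac n8\mathsf N_j\,\mathcal I_j(v_j)\Big)+o(1).$$
Thus $\dot{\mathsf N}_j=\frac12-\frac n4\mathsf N_j+o(1)$, and $n\mathsf N_j=2(1-e^{-nt/4})+o(1)$. The fourth condition never becomes tight.

**Step 2: The weights stay near initialization.** Linearity in $w$, Lemma 3.1 and $\|\xi\|^2\le1/n$ give
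$$\mathbb E[yf]\lesssim n^{-1}+n^{-1/2}\|\bar w\|,\qquad\mathbb E[f\mid k]=2\bar w^\top c_k+o(\|\bar w\|)+O(1/n).$$
By Jensen's inequality,
$$\Gamma=\tfrac12\mathbb E[yf]-\mathbb E\log\cosh(f/2)\le C/n+Cn^{-1/2}\|\bar w\|-c\|\bar w\|^2\lesssim1/n.$$
Hence $\|\theta(t)-\theta(0)\|\le\sqrt{t\Gamma}\lesssim\varepsilon^2$. The third condition never becomes tight.

**Step 3: The difference grows.** For $t\ge n^{-1/2}$, the quadratic part of $V_t$ tends to $\frac14\sum_jw_j\mu_j$, where $\mu_j=M_{j,3-j}-M_{jj}$. Subtracting the equations of the two heads gives
$$\dot\xi=\mathcal A\xi+o(\|\xi\|+m^{-1/2}).$$
The constant operator $\mathcal A$ depends only on the four coordinates $w_j,\mu_j$, on which it acts by
$$\dot w_j=\mu_j/4,\qquad\dot\mu_j=\omega^2w_j.$$
It is therefore diagonalizable, with double eigenvalues $\pm\omega/2$ and all others zero. Before time $n^{-1/2}$ the Jacobian is bounded, so $\xi$ changes by only $o(\|\xi(0)\|+m^{-1/2})$.

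Split $\xi=\xi^u+\xi^s$, where $\xi^u$ lies in the $\omega/2$-eigenspace. Its coordinates are the values of $\mu_j+2\omega w_j$ on $\xi$. By the Gaussian limit, outside an event of arbitrarily small probability,
$$\|\xi^u(0)\|\asymp\|\xi(0)\|\asymp m^{-1/2},$$
with constants depending on that probability. Use a norm in which an eigenbasis is orthonormal. As long as $\|\xi^u\|\ge\frac12\|\xi^u(0)\|$,
$$\tfrac d{dt}\|\xi^u\|=\tfrac\omega2\|\xi^u\|+o(\|\xi\|),\qquad\tfrac d{dt}\|\xi^s\|\le o(\|\xi\|).$$
The ratio $\varrho=\|\xi^s\|/\|\xi^u\|$ thus satisfies $\dot\varrho\le-\frac\omega2\varrho+o((1+\varrho)^2)$. It follows that $\varrho\lesssim e^{-\omega t/2}+o(1)$, that $\|\xi^u\|$ increases, and that
$$\|\xi(t)\|=m^{-1/2}e^{(\omega/2+o(1))t+O(1)}.$$

The run therefore ends with $\|\xi\|=n^{-11/20}$. Once $\varrho$ is small, $\|\xi\|\asymp\max_i|(w_++w_-)^\top v_i|$. Since $m^{-1/2}\ll L^{-3/5}\ll n^{-11/20}$, the level $L^{-3/5}$ is reached during the run, at the stated time. ∎
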